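# Local Stabilization of Identical Nonlinear Discrete-time Systems With an Imposed Constraint on the Average

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study identical subsystems whose average input is prescribed as a linear function of their average state. For linear subsystems, an unstable average cannot be stabilized. We determine what replaces this obstruction for nonlinear subsystems with a controllable linearization. Firstly, for $C^1$ dynamics, positive weights and any open operating region, a test on the closed trajectories of one subsystem is necessary and sufficient for some population to be locally steerable to the origin. The same then holds for all populations with small enough normalized weights. Secondly, for analytic dynamics and at least three subsystems with nonzero weights, an open set of states can be steered to the origin within arbitrarily small regions if and only if the subsystem has no exactly linear unstable factor. This condition is equivalent to local asymptotic stabilizability if the linearized average has no eigenvalue in $[1,\infty)$, or the dynamics is odd, or there are two weights of each sign. In these cases we also find the sharp order of the worst-case optimal cost. The number three cannot be lowered. The main techniques are invariant cones and an exact cancellation of nonlinear terms, one degree at a time.

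## I. Introduction

In many large scale systems the subsystems are dynamically independent, but their total input is prescribed. Turbines that share a power demand are an example. Madjidian and Mirkin [2] modeled this by the constraint $\bar u=\bar F\bar x$ on weighted averages of identical linear subsystems, and showed that the optimal controller is diagonal plus rank one. Limited communication was treated in [3].

Qi, Zhang and Ju [1] considered stabilization in discrete time. They found that the constrained system is stabilizable exactly when $A+B\bar F$ is stable, because no admissible input affects the average. The same obstruction is assumed away in [3]. Its counterpart for diffusive coupling is proved in [4], where it is concluded that unstable linear agents can be stabilized only by breaking their uniformity.

Physical subsystems are not exactly linear. Their average then depends on how they are spread around it, and the spread can be controlled. The linearized network still has unstable uncontrollable modes. For systems with such modes there are sufficient conditions based on Lie brackets [5], power series expansions [6]–[8] and center manifolds [9]. We know of no necessary and sufficient condition for the constrained nonlinear problem.

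Assuming that one subsystem has a controllable linearization, we prove the following local results.

1. For $C^1$ subsystems and positive weights, Theorem 1 gives a necessary and sufficient condition for stabilizing a large population within a given region. No hyperbolicity or nondegeneracy is needed. The controller uses four broadcast averages, and its bounds are independent of the population size.
2. For analytic subsystems, Theorem 2 gives a dichotomy for every population of at least three. Either the subsystem has an exactly linear unstable factor, or an open set of states can be steered to the origin. Under a sign condition, which is automatic in the cases of Corollary 1, this set is a neighborhood of the origin.
3. Under that sign condition, Theorem 3 shows that the worst-case optimal cost has order $|x_0|^{2/D}$, for an integer $D$ determined by one subsystem. For $D=2$, a hyperbolic average and enough equally weighted subsystems, it gives the exact leading term.

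For instance, three identical inverted pendulums can be locally balanced by torques that sum to zero. Two cannot, and neither can any number of linearized ones.

Several ideas are borrowed. The cone argument goes back to Brammer [10] and Evans and Murthy [11]. Working around a nontrivial closed trajectory is Coron's return method [6]. Dilations are used as in [5], and rotation of a nonlinear effect by the drift as in [7]. Assigning parts of a population to cycles appears in [12].

Section II treats large populations and Section III fixed ones. Section IV gives examples, and Section V concludes.

**Notations:** A prime denotes the transpose and $*$ the conjugate transpose. A *mode* of a real matrix $M$ is a pair $(\lambda,p)$ with $p\ne0$ complex and $p'M=\lambda p'$. It is *positive* if $p$ is real and $\lambda>0$. A *regular point* of a map is a point where its derivative is onto. The constants $c,C>0$ may change from line to line.

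## II. Stabilization of Large Population Case

### A. Problem Formulation

Consider
$$x^i_{k+1}=f(x^i_k,u^i_k),\qquad (x^i_k,u^i_k)\in\mathcal Z,\qquad i=1,\dots,v,\tag{1}$$
where the operating region $\mathcal Z\subset\mathbb R^n\times\mathbb R^m$ is open and contains the origin. With $\bar x_k=\sum_i\mu_ix^i_k$ and $\bar u_k=\sum_i\mu_iu^i_k$, the imposed constraint is
$$\bar u_k=\bar F\bar x_k,\qquad k\ge0.\tag{2}$$
A trajectory satisfying (1) and (2) is *admissible*. We write $x_0=(x_0^1,\dots,x_0^v)$.

**Assumption 1.** The map $f$ is $C^1$ on $\mathcal Z$, $f(0,0)=0$, and its linearization $(A,B)$ at the origin is controllable.

**Definition 1.** A state $x_0$ is *steerable in $\mathcal Z$* if some admissible trajectory from $x_0$ has $(x^i_k,u^i_k)\to0$ for all $i$. The system is *stabilizable in $\mathcal Z$* if every $x_0$ near the origin is steerable in $\mathcal Z$.

**Problem 1.** Given $f$, $\bar F$ and $\mathcal Z$, decide whether some population with positive weights is stabilizable in $\mathcal Z$, and find a distributed controller.

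Put $w=u-\bar Fx$, $z=(x,w)$, $g(z)=f(x,\bar Fx+w)$ and $\bar A=A+B\bar F$. We regard $\mathcal Z$ as a set of points $z$. Constraint (2) becomes
$$\sum_i\mu_iw^i_k=0.\tag{3}$$

Choose linear coordinates $x=(\Pi_ux,\Pi_sx)$ in which $\bar A=\operatorname{diag}(A_u,A_s)$. Here $A_s$ is stable and all eigenvalues of $A_u\in\mathbb R^{r\times r}$ have modulus at least one, so $A_u^{-k}$ grows at most polynomially. Let $B_u=\Pi_uB$. We assume $r\ge1$, since otherwise $w=0$ stabilizes.

For a finite input sequence define
$$\Lambda w=\sum_{k\ge0}A_u^{-k-1}B_uw_k.\tag{4}$$
A *loop* is a finite input sequence that takes one subsystem from $0$ back to $0$ inside $\mathcal Z$, without regard to (3). The *defect set* of a mode $(\lambda,p)$ of $A_u$ is
$$\mathcal D(\lambda,p)=\{p'\Lambda w:\ w\text{ is a loop}\}.$$

### B. Solution to Problem 1

**Lemma 1.** Under Assumption 1, the following hold near the origin.

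1) There are $C^1$ maps $\kappa,\kappa^-$, vanishing at $0$, such that the $n$-step input $\kappa(x)$ takes one subsystem from $x$ to $0$, and $\kappa^-(x)$ takes it from $0$ to $x$. They are analytic, or odd, if $f$ is.

2) The map $\phi=-\Lambda\kappa$ has derivative $\Pi_u$ at $0$, and
$$\phi(g(z))=A_u\phi(x)+B_uw+\psi(z),\qquad \psi(z)=o(|z|).\tag{5}$$

3) There are $\rho<1$ and a continuous map $h(s)=o(|s|)$ such that, if $\phi(x)=h(\Pi_sx)$, the trajectory from $x$ with $w=0$ satisfies $|x_k|\le C\rho^k|\Pi_sx|$.

*Proof.* For 1), restrict the $n$-step input to the row space of the controllability matrix of $(\bar A,B)$ and use the implicit function theorem. Oddness follows from uniqueness. Linearizing the terminal condition $x_n=0$ gives $\Pi_u+\Lambda\,\partial\kappa(0)=0$, which proves 2).

Assertion 3) is the strong stable manifold theorem [13] in the coordinates $(\phi(x),\Pi_sx)$. Its Lyapunov–Perron proof is a contraction in the norm $\sup_k\rho^{-k}|x_k|$, with $\rho$ between the spectral radius of $A_s$ and $1$. It needs neither invertibility nor hyperbolicity. ∎

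Along admissible trajectories near the origin, (3) and (5) give
$$e_{k+1}=A_ue_k+\sum_i\mu_i\psi(z^i_k),\qquad e_k:=\sum_i\mu_i\phi(x^i_k).\tag{6}$$

**Lemma 2.** Let $M$ be real and invertible, and let $S$ be a set of real vectors. Suppose that $p'S$ contains a nonzero number for every mode of $M$, and numbers of both signs for every positive mode. Then there are finitely many $s_j\in S$ and $k_j\ge0$ such that every vector is a nonnegative combination of the $M^{k_j}s_j$. If each $s\in S$ is given an integer length $T(s)$, the intervals $[k_j,k_j+T(s_j))$ can be taken disjoint.

*Proof.* The closed convex cone $K=\{p: p'M^ks\ge0\text{ for all }k\ge0,\ s\in S\}$ is invariant under $M'$. The invariant subspace $K\cap(-K)$ is zero, since otherwise some mode annihilates $S$.

If $K\neq\{0\}$, it therefore has a compact convex base. Brouwer's theorem, applied to the normalized action of $M'$ on this base, gives a positive mode with $p'S\subset[0,\infty)$, a contradiction. Hence $K=\{0\}$, and the vectors $M^ks$ generate the whole space as a convex cone. Finitely many of them suffice.

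The corresponding finite subset of $S$ still satisfies the hypotheses. This remains true when each element is multiplied by a power of $M$. Choose the powers so that the intervals are disjoint and lie in $[0,\tau)$, and call the resulting set $S_0$.

Take $\tau$ to be a large odd prime, so that $\lambda\mapsto\lambda^\tau$ is injective on the spectrum of $M$. Then $M^\tau$ and $M$ have the same left eigenvectors, and the same ones are positive. Apply the first part to $M^\tau$ and $S_0$. Shifts by multiples of $\tau$ keep the intervals disjoint. ∎

**Lemma 3.** Let $\Theta$ be a $C^1$ map from a neighborhood of $0\in\mathbb R^r$ to $\mathbb R^r$, with a regular zero at $0$. There are a closed ball $\mathcal B$ about $0$ and $c_0>0$ such that every continuous map within $c_0$ of $\Theta$ on $\mathcal B$ has a zero.

*Proof.* For such a map $\tilde\Theta$, the map $a\mapsto a-\partial\Theta(0)^{-1}\tilde\Theta(a)$ sends $\mathcal B$ into itself if $\mathcal B$, and then $c_0$, are small. Apply Brouwer's theorem. ∎

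**Theorem 1.** Under Assumption 1, the following assertions are equivalent.

1) For some $v$ and some positive weights, the system is stabilizable in $\mathcal Z$.

2) The set $\mathcal D(\lambda,p)$ is uncountable for every mode of $A_u$, and contains numbers of both signs for every positive mode.

3) There are $\sigma_0,C>0$ and $\rho<1$ with the following property. For every $v$ and all weights $0<\mu_i\le\sigma_0$ with sum one, every $x_0$ with $\max_i|x_0^i|\le\sigma_0$ is steerable in $\mathcal Z$, with
$$\sum_i\mu_i|z^i_k|\le C\rho^k\sigma,\qquad \sigma:=\sum_i\mu_i|x_0^i|+\max_i\mu_i.\tag{7}$$

In this case each subsystem needs only its own state, the fixed weights, and four broadcast averages whose dimensions are independent of $v$.

*Proof.* Clearly 3) implies 1).

'1) ⇒ 2)': Fix a mode. For small $\xi$, take a convergent admissible trajectory from $x_0=(\xi,0,\dots,0)$. For large $T$, the inputs
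$$\kappa^-(x_0^i),\quad w_0^i,\dots,w^i_{T-1},\quad\kappa(x_T^i)$$
form a loop. Let $d^i_T\in\mathcal D(\lambda,p)$ be its defect, and put
$$\alpha(\xi)=p'\Lambda\kappa^-(\xi)=\lambda^{-n}p'\Pi_u\xi+o(|\xi|).$$
By (3) and $|\lambda|\ge1$,
$$\sum_i\mu_id^i_T=\mu_1\alpha(\xi)-\lambda^{-n-T}p'e_T\ \longrightarrow\ \mu_1\alpha(\xi).\tag{8}$$
For a positive mode, $\alpha$ takes both signs. Since the weights are positive, $\mathcal D$ contains both signs.

Next, (5) gives
$$d^i_{T+1}-d^i_T=-\lambda^{-n-T-1}p'\psi(z^i_T).\tag{9}$$
The same calculation, with $T=0$ and an arbitrary small $z$, shows that $\lambda^{-n-1}p'\psi(z)\in\mathcal D-\mathcal D$.

Suppose that $\mathcal D$ is countable. Then the continuous function $p'\psi$ takes countably many values on a ball, so it vanishes there. By (9), each $d_T^i$ is eventually constant. By (8), $\mu_1\alpha(\xi)$ lies in the countable set $\sum_i\mu_i\mathcal D$ for all small $\xi$. This is impossible, because $\alpha$ is continuous and not constant near $0$.

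'2) ⇒ 3)': We first construct a family of loops whose defects cancel. Let $S$ be the set of all $\Lambda w$ with $w$ a loop. Let $\mathcal T$ be the set of derivatives of $\Lambda w$ along $C^1$ curves of loops of fixed length. Delaying a loop shows that both sets are invariant under $A_u^{-1}$. By Lemma 2, $S$ generates $\mathbb R^r$ as a convex cone.

The set $\mathcal T$ spans $\mathbb R^r$. Otherwise some mode has $p'\mathcal T=\{0\}$. The loops of length $T$ that are regular points of the endpoint map form a $C^1$ submanifold of $\mathbb R^{mT}$. On it $p'\Lambda$ is locally constant, and so takes countably many values. Every loop followed by $n$ zeros is regular, by controllability. Hence $\mathcal D$ would be countable.

Choose curves $w^1(\cdot),\dots,w^r(\cdot)$ whose derivatives at $0$ give a basis in $\mathcal T$. Then choose fixed loops $w^j$ and numbers $\theta_j>0$, $r<j\le l$, with
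$$\sum_{j\le r}\Lambda w^j(0)+\sum_{j>r}\theta_j\Lambda w^j=0.$$
For $j\le r$, set $\theta_j=1$ and let the $j$-th curve have parameter $a_j$. Pad all loops with zeros to a common length $T$. The map
$$\Theta(a)=\sum_{j\le l}\theta_j\Lambda w^j(a),\qquad a\in\mathbb R^r,$$
has a regular zero at $0$. Let $\mathcal B,c_0$ be given by Lemma 3.

Choose a group $I_0$ of total weight $m_0\in[1/3,2/3]$. The controller has three phases.

*Phase 1.* Each $i\in I_0$ applies $\kappa(x_0^i)$. All others apply the common input that makes (3) hold.

*Phase 2.* Each $i\notin I_0$ applies $\kappa(x^i_n)$. The members of $I_0$ apply the common input that makes (3) hold.

During these phases $|z^i_k|\le C(|x_0^i|+\sigma)$. At time $2n$, the members of $I_0$ share the state $\xi=\bar x_{2n}/m_0=O(\sigma)$, and all others are at $0$.

*Phase 3.* Put $\eta=L\sigma$, with $L\ge1$ to be fixed. For small $\sigma_0$, there are disjoint groups $I_1,\dots,I_l$ outside $I_0$ whose weights satisfy $|m_j-\eta m_0\theta_j|\le\max_i\mu_i$. Group $I_j$ runs the loop $w^j(a)$, group $I_0$ applies
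$$-\sum_{j\le l}(m_j/m_0)w^j(a),$$
and the rest apply zero. Thus (3) holds.

After Phase 3, all subsystems outside $I_0$ are at $0$. The common state $\xi_T$ of $I_0$ is $O(\eta)$. By Lemma 1,
$$A_u^{-T}\big[\phi(\xi_T)-h(\Pi_s\xi_T)\big]=-\eta\,\Theta(a)+O(\sigma)+o(\eta).$$
This holds uniformly in $a\in\mathcal B$, in $v$ and in the weights, and the constant in $O(\sigma)$ is independent of $L$.

Divide by $-\eta$, and take first $L$ large and then $\sigma_0$ small. Lemma 3 gives an $a$ for which the left side vanishes. From then on $w=0$, and Lemma 1 gives exponential convergence.

The subsystems that run loops stay in $\mathcal Z$ and have total weight $O(\sigma)$. All others stay near the origin. This proves admissibility and (7). The broadcasts are $\sum_i\mu_i|x_0^i|$, the weighted sums of the $\kappa$-inputs in Phases 1 and 2, and $\bar x_{2n}$. With a fixed selection rule, they determine the groups and $a$. ∎

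**Remark 1.** For linear $f$ every defect is zero. Theorem 1 then gives the condition of [1] for controllable pairs.

**Remark 2.** The sign test is a dissipativity test. Let $\mathcal X$ be the set of states visited by loops. For a positive mode, $\mathcal D\subset[0,\infty)$ if and only if some $W:\mathcal X\to\mathbb R$ satisfies $W(0)=0$ and
$$W(g(x,w))\le\lambda W(x)+p'B_uw$$
on all transitions within $\mathcal X$. One direction follows by summation. For the other, take the required supply of Willems [14]: the infimum of $\sum_{k<0}\lambda^{-k-1}p'B_uw_k$ over paths from $0$ that reach $x$ at time $0$. It is finite because $x$ can be returned to $0$.

## III. Stabilization and Control of Fixed Population Case

### A. Problem Formulation

In Theorem 1 the required population may grow as the region shrinks. We now fix the population and ask for Lyapunov stability as well. Constants may depend on $v$ and the weights.

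**Assumption 2.** The map $f$ is real analytic near the origin, $v\ge3$, and all $\mu_i$ are nonzero.

**Definition 2.** The system is *asymptotically stabilizable* if it is stabilizable in every open neighborhood $\mathcal Z_0\subset\mathcal Z$ of the origin.

**Definition 3.** An *unstable linear factor* is a complex-valued analytic function $\varphi\not\equiv0$, with $\varphi(0)=0$, that satisfies
$$\varphi(f(x,u))=\lambda\varphi(x)+b'(u-\bar Fx)$$
near the origin, for some $|\lambda|\ge1$ and $b\in\mathbb C^m$.

For $Q,R>0$, let $J^*(x_0)$ be the infimum over admissible trajectories of
$$J=\sum_{i=1}^v\sum_{k=0}^\infty\big[(x^i_k)'Qx^i_k+(u^i_k)'Ru^i_k\big].\tag{10}$$

**Problem 2.** Find conditions for asymptotic stabilizability, and determine $J^*$ near the origin.

Let $V_d$ be the largest $A_u'$-invariant subspace of $\mathbb R^r$ on which $p'\psi(z)=O(|z|^d)$. Then $\mathbb R^r=V_2\supset V_3\supset\cdots$. Put $V_\infty=\bigcap_dV_d$.

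For the rest of this subsection, let Assumptions 1 and 2 hold and let $V_\infty=\{0\}$. Let $D$ be the largest $d$ with $V_d\ne\{0\}$. Choose coordinates on $\mathbb R^r$ in blocks numbered $2,\dots,D$, some possibly empty, so that $V_d$ consists of the vectors whose blocks below $d$ vanish.

In these coordinates $A_u$ is block upper triangular. Block $d$ of $\psi$ is $N_d(z)+O(|z|^{d+1})$, where $N_d$ is a homogeneous polynomial of degree $d$. Write $N=(N_2,\dots,N_D)$. Let $M=\operatorname{diag}(M_2,\dots,M_D)$ be the block diagonal part of $A_u^{-1}$, and let $\Delta_\varepsilon$ multiply block $d$ by $\varepsilon^d$. For small $\varepsilon>0$ and bounded $z$,
$$\Delta_\varepsilon^{-1}A_u^{-k}\Delta_\varepsilon=M^k+O(\varepsilon\|A_u^{-k}\|),\qquad \Delta_\varepsilon^{-1}\psi(\varepsilon z)=N(z)+O(\varepsilon|z|^2).\tag{11}$$

A *linear loop* is a finitely supported sequence $y_k=(x_k,w_k)$, $k\in\mathbb Z$, with $x_{k+1}=\bar Ax_k+Bw_k$. A *balanced loop* is a tuple $\mathbf y=(y^1,\dots,y^v)$ of linear loops with $\sum_i\mu_iy^i=0$. Define
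$$\Phi(y)=\sum_kM^{k+1}N(y_k),\qquad\Psi(\mathbf y)=\sum_i\mu_i\Phi(y^i).\tag{12}$$
Block $d$ of either map is homogeneous of degree $d$. A delay by $k$ multiplies the value by $M^k$. Both maps are additive on loops with disjoint supports.

**Condition (S).** For every $d$ and every positive mode $(\beta,p)$ of $M_d$, the function $p'\Phi_d$ takes both signs.

We call the weights *mixed* if at least two are positive and at least two are negative.

**Lemma 4.** For every nonzero complex $p$, the function $p'\Phi_d$ is not identically zero.

*Proof.* It suffices to treat real $p$. Let $U$ be the space of those $p$ for which $p'\Phi_d\equiv0$. Delaying loops shows that $M_d'U=U$.

Since $\phi=-\Lambda\kappa$, equation (5) gives $\sum_{k<n}A_u^{-k-1}\psi(z_k)=0$ along the trajectory generated by $\kappa(x)$. Write the linearization of this trajectory as $Y_kx$, with $Y_k=0$ for $k\ge n$. By (11),
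$$\sum_{k\ge0}M^{k+1}N(Y_kx)=0.$$

Given $z=(x,w)$, take a linear trajectory from $0$ that reaches $x$ at time $0$. Complete it to a linear loop in two ways: by $Y_kx$, or by $z$ followed by $Y_k(\bar Ax+Bw)$. The two values of $\Phi$ differ by $MN(z)$. Hence $p'N_d\equiv0$ for all $p\in U$.

The subspace $U+V_{d+1}$ is therefore $A_u'$-invariant, and $p'\psi=O(|z|^{d+1})$ on it. Maximality of $V_{d+1}$ gives $U=\{0\}$. ∎

The next lemma is the main step. It lets three subsystems do in succession what the groups of Theorem 1 do in parallel.

**Lemma 5.** For some $T$, the map $\Psi$ has a regular point on the space of balanced loops supported in $[0,T)$. If (S) holds or the weights are mixed, then for some $T$ it has a regular zero.

*Proof.* *Step 1: nonvanishing and signs.* If $y^i=t_iy$ with $\sum_i\mu_it_i=0$, then
$$\Psi_d(\mathbf y)=\pi_d(t)\Phi_d(y),\qquad\pi_d(t)=\sum_i\mu_it_i^d.$$
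Set $t_3=-(\mu_1t_1+\mu_2t_2)/\mu_3$ and $t_i=0$ for $i>3$. The coefficient of $t_1t_2^{d-1}$ in $\pi_d$ is nonzero, so $\pi_d\not\equiv0$.

For mixed weights, $\pi_d$ takes both signs. For odd $d$, replace $t$ by $-t$. For even $d$, support $t$ on two positive or on two negative weights.

By Lemma 4, $p'\Psi_d\not\equiv0$ for all $p\neq0$. Under either extra hypothesis, $p'\Psi_d$ takes both signs for every positive mode of $M_d$.

*Step 2: a regular point.* The blocks have different degrees, so $p'\Psi$ is nonconstant for every $p\ne0$. The set of directional derivatives of $\Psi$, with base point and direction supported in $[0,\infty)$, is symmetric. It therefore satisfies the hypotheses of Lemma 2. We obtain pairs of base points and directions, supported in disjoint intervals, whose derivatives span $\mathbb R^r$. The sum of the base points is regular.

For the second assertion, we show by induction that $\Psi_{\le d}=(\Psi_2,\dots,\Psi_d)$ has a regular zero. Suppose that $\Psi_{<d}$ has one on the balanced loops supported in $[0,T_0)$. For $d=2$ this is vacuous.

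*Step 3: lower degrees can be cancelled with almost no effect on a given mode.* Fix a mode $(\beta,p)$ of $M_d$, a balanced loop $\mathbf y$, and $\eta>0$. We claim that some balanced loop $\tilde{\mathbf y}$ satisfies
$$\Psi_{<d}(\tilde{\mathbf y})=0,\qquad|p'\Psi_d(\tilde{\mathbf y})-p'\Psi_d(\mathbf y)|\le C\eta,$$
with $C$ independent of $\eta$.

Fix $j<d$. Near its regular zero, $\Psi_{<d}$ attains all small values. By homogeneity, every vector $b$ in block $j$, with the other lower blocks zero, is the value of $\Psi_{<d}$ on a balanced loop supported in $[0,T_0)$ of norm at most $C|b|^{1/j}$. On that loop $|\Psi_d|\le C|b|^s$, where $s=d/j>1$.

Let $\mathbb K$ be the set of all multiples $k$ of $T_0$, of either sign, for which $[k,k+T_0)$ misses the current support. Add the loops for finitely many vectors $b_k$ at the times $k\in\mathbb K$. Put $c_k=|\beta|^{k/s}b_k$ and $G=|\beta|^{-1/s}M_j$. Then:

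- $\Psi_j$ changes by $\sum_kG^kc_k$;
- the other blocks below $d$ are unchanged;
- $p'\Psi_d$ changes by at most $C\sum_k|c_k|^s$.

The convex set
$$\Big\{\sum_{k\in\mathbb K}G^kc_k:\ (c_k)\text{ finitely supported},\ \sum_k|c_k|^s\le\eta\Big\}$$
is the whole block. Otherwise a nonzero real functional $\ell$ is bounded above on it, and Hölder duality gives
$$\sum_{k\in\mathbb K}|\ell'G^k|^{s/(s-1)}<\infty.$$
Then $\ell'G^{kT_0}\to0$ both as $k\to+\infty$ and as $k\to-\infty$. This forces $\ell=0$, since the stable and unstable subspaces of an invertible matrix meet only at $0$.

Thus block $j$ can be cancelled while changing $p'\Psi_d$ by at most $C\eta$. Repeating this for each $j<d$ proves the claim.

*Step 4: completing the induction.* Let $S$ be the set of values of $\Psi_d$ on balanced loops supported in $[0,\infty)$ with $\Psi_{<d}=0$. A delay multiplies $p'\Psi_d$ by a power of $\beta$. Hence, by Steps 1 and 3, $S$ and $M_d$ satisfy the hypotheses of Lemma 2.

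The nonnegative combinations in that lemma are realized by scaling and adding loops with disjoint supports. So $S$ is the whole block. The same holds with supports in $[k,\infty)$ for any $k$, since $M$ is invertible.

It follows that $\Psi_{\le d}$ is onto, also with supports in $[k,\infty)$: first realize the lower blocks, then correct block $d$ by a later loop. Finally, take the regular point of Step 2 and add a later loop that cancels its value of $\Psi_{\le d}$. The derivatives in the original directions are unchanged, so the result is a regular zero. ∎

The next two lemmas pass between linear loops and true trajectories.

**Lemma 6.** Let $\mathbf y(a)$, $a\in\mathcal B$, be an affine family of balanced loops supported in $[0,T)$. Let $\varepsilon$ be small and $|x_0|=O(\varepsilon^2)$. There are controls depending on $a$, and a continuous map
$$E(a)=\Delta_\varepsilon^{-1}e_0+\Psi(\mathbf y(a))+O(\varepsilon),\tag{13}$$
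such that $E(a)=0$ yields an admissible trajectory with $|z^i_k-\varepsilon y^i_k(a)|\le C\rho^k\varepsilon^2$ for all $k\ge0$. The estimates are uniform on $\mathcal B$.

*Proof.* For $k<T$, apply the inputs of $\varepsilon\mathbf y(a)$. For the next $n$ steps, each $i\ge2$ applies $\kappa(x^i_T)$, and subsystem 1 applies the input required by (3). Afterwards $w=0$.

Up to time $T+n$ we have $z^i_k=\varepsilon y^i_k(a)+O(\varepsilon^2)$. At that time only the state $\xi=x^1_{T+n}=O(\varepsilon^2)$ can be nonzero. Put
$$E(a)=\mu_1\Delta_\varepsilon^{-1}A_u^{-T-n}\big[\phi(\xi)-h(\Pi_s\xi)\big].$$
By (6) and (11), the term containing $\phi$ has the form (13).

On the stable manifold, (5) gives $h(s)=-\sum_{k\ge0}A_u^{-k-1}\psi(x_k,0)$, with $|x_k|\le C\rho^k|s|$. By triangularity, block $d$ of $h(s)$ is $O(|s|^d)$. Hence the term containing $h$ is $O(\varepsilon^2)$. If $E(a)=0$, Lemma 1 gives the estimate after time $T+n$. ∎

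**Lemma 7.** Let $\omega\ge1$ satisfy $\|A_u^{-k}\|=O(\omega^{k/2})$, and put $\|z\|^2=\sum_{k\ge0}\omega^k|z_k|^2$. Suppose that an admissible trajectory has $|x_0|=O(\varepsilon^2)$ and $\|z^i\|=O(\varepsilon)$. Then there are linear loops $y^i$ supported in $[0,\infty)$ with
$$\|z^i-\varepsilon y^i\|=O(\varepsilon^2),\qquad\Delta_\varepsilon^{-1}e_0+\sum_i\mu_i\Phi(y^i)=O(\varepsilon).\tag{14}$$

*Proof.* Fix $i$. Put $\delta_0=x^i_0$ and $\delta_{k+1}=x^i_{k+1}-\bar Ax^i_k-Bw^i_k=O(|z^i_k|^2)$. Then $\sum_k\omega^{k/2}|\delta_k|=O(\varepsilon^2)$.

The sequence $z^i_k-\sum_{j\le k}Y_{k-j}\delta_j$ solves the linear equation with zero initial state. It is within $O(\varepsilon^2)$ of $z^i$ in norm. Terminating it by the matrices $Y_k$ at a late time changes it arbitrarily little. This defines $\varepsilon y^i$.

Since $A_u^{-k}e_k\to0$, equation (6) gives
$$\Delta_\varepsilon^{-1}e_0=-\sum_i\mu_i\sum_{k\ge0}\Delta_\varepsilon^{-1}A_u^{-k-1}\psi(z^i_k).$$
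Write $\tilde z=z^i/\varepsilon$. By (11), the $k$-th term differs from $M^{k+1}N(y^i_k)$ by at most
$$C\omega^k\big[\varepsilon|\tilde z_k|^2+(|\tilde z_k|+|y^i_k|)\,|\tilde z_k-y^i_k|\big].$$
These errors sum to $O(\varepsilon)$ by the Schwarz inequality. ∎

### B. Solution to Problem 2

**Theorem 2.** Under Assumptions 1 and 2, the following assertions are equivalent.

1) For every open neighborhood $\mathcal Z_0\subset\mathcal Z$ of the origin, the set of states steerable in $\mathcal Z_0$ has nonempty interior.

2) The subsystem has no unstable linear factor.

3) $V_\infty=\{0\}$.

Suppose that they hold, and that (S) holds or the weights are mixed. Then the system is asymptotically stabilizable. More precisely, there are $C$ and $\rho<1$ such that every small $x_0$ has an admissible trajectory with
$$|z^i_k|\le C\rho^k\langle x_0\rangle,\qquad\langle x_0\rangle:=|x_0|^{1/2}+\sum_{d=2}^D|(e_0)_d|^{1/d}=O(|x_0|^{1/D}).\tag{15}$$
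For positive weights, (S) is also necessary for (15).

*Proof.* '1) ⇒ 2)': Let $\varphi$ be an unstable linear factor, and let $\mathcal Z_0$ be a small ball. Along admissible trajectories in $\mathcal Z_0$,
$$\sum_i\mu_i\varphi(x^i_k)=\lambda^k\sum_i\mu_i\varphi(x^i_0).$$
Every steerable state is therefore a zero of a nonzero analytic function. The set of such zeros has empty interior.

'2) ⇒ 3)': If $V_\infty\ne\{0\}$, its complexification contains a left eigenvector $p$ of $A_u$. The analytic function $p'\psi$ vanishes to all orders, hence identically. By (5), $p'\phi$ is an unstable linear factor.

'3) ⇒ 1)': Let $\xi^*$ be the value of $\Psi$ at the regular point of Lemma 5. Choose an $r$-dimensional affine family through that point so that $\Theta(a)=\Psi(\mathbf y(a))-\xi^*$ has a regular zero at $0$.

The map $x_0\mapsto e_0$ is a submersion at the origin. Hence, for a suitable $C_1$ and small $\varepsilon$, the conditions
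$$|x_0|<C_1\varepsilon^2,\qquad|\Delta_\varepsilon^{-1}e_0+\xi^*|<c_0/2$$
define a nonempty open set. By Lemmas 3 and 6, all its points are steerable by trajectories of size $O(\varepsilon)$.

If (S) holds or the weights are mixed, Lemma 5 allows $\xi^*=0$. Given a small $x_0\neq0$, put $\varepsilon=L\langle x_0\rangle$ with $L\ge1$. Then $|x_0|\le\varepsilon^2$ and $|\Delta_\varepsilon^{-1}e_0|\le CL^{-2}$. For a large fixed $L$, Lemmas 3 and 6 give (15).

Finally, let the weights be positive and let (S) fail. Then $p'\Phi_d\ge0$ for some $d$ and some real $p\ne0$. Choose $x_0=O(\varepsilon^d)$ so that $e_0$ equals $\varepsilon^dp$ in block $d$ and vanishes in the other blocks. Thus $\langle x_0\rangle=O(\varepsilon)$. If (15) held, Lemma 7 with $1<\omega<\rho^{-2}$ would give
$$|p|^2+\sum_i\mu_i\,p'\Phi_d(y^i)=O(\varepsilon),$$
which is impossible for small $\varepsilon$. ∎

**Corollary 1.** Let Assumptions 1 and 2 hold. Suppose that $A+B\bar F$ has no eigenvalue in $[1,\infty)$, or that $f$ is odd, or that the weights are mixed. Then the system is asymptotically stabilizable if and only if the subsystem has no unstable linear factor.

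*Proof.* Necessity follows from Theorem 2, as does sufficiency for mixed weights. In the first case $M$ has no positive mode, so (S) holds. If $f$ is odd, so is $\psi$, and all blocks of even degree are empty. Then (S) follows from Lemma 4. ∎

**Remark 3.** Lemma 5 can be applied to just three subsystems, or four for mixed weights. The others then enter the equation $E(a)=0$ only through the weighted sum of their $\kappa$-inputs.

**Remark 4.** Estimate (15) also yields a static feedback of the full state, in general discontinuous. Let $W(x_0)$ be the infimum of $\sup_{k,i}\rho^{-k}|z_k^i|$ over admissible trajectories. At each state, apply the first input of a trajectory within a factor $\rho^{-1/2}$ of this infimum. Then $W$ contracts by the factor $\rho^{1/2}$ at every step.

For a linear loop $y$, let $q(y)=\sum_k(x_k'Qx_k+u_k'Ru_k)$, where $u_k=\bar Fx_k+w_k$.

**Theorem 3.** Let Assumptions 1 and 2 hold, let $V_\infty=\{0\}$, and let (S) hold or the weights be mixed. For small $\delta$,
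$$c\,\delta^{2/D}\le\sup_{|x_0|\le\delta}J^*(x_0)\le C\,\delta^{2/D}.\tag{16}$$
In particular, the exponent $1/D$ in (15) cannot be increased.

If moreover $D=2$, $\mu_i=1/v$, $v\ge r+1$, and $\bar A$ has no eigenvalue of modulus one, then
$$J^*(x_0)=v\max_{p\in\mathcal P}p'\Pi_u\bar x_0+o(|x_0|).\tag{17}$$
Here $\mathcal P$ is the set of $p\in\mathbb R^r$ for which the quadratic form $q+p'\Phi$ is nonnegative on the linear loops supported in $[0,\infty)$.

*Proof.* The upper bound in (16) follows from (15). For the lower bound, take a mode $(\lambda,p)$ of $A_u$ in the complexification of $V_D$. A trajectory of small cost stays near the origin and converges. By (6),
$$|p'e_0|\le C\sum_{i,k}|z^i_k|^D\le CJ^{D/2}.$$
Some $x_0$ with $|x_0|\le\delta$ has $|p'e_0|\ge c\delta$. This proves (16).

For (17), define
$$\gamma(\xi)=\inf\Big\{\sum_jq(y_{(j)}):\ \xi+\sum_j\Phi(y_{(j)})=0\Big\},$$
over finite families of linear loops supported in $[0,\infty)$. This function is finite because $\Psi$ is onto, and it is sublinear. It is therefore Lipschitz and equals the maximum of its linear minorants. A vector $p$ gives a minorant exactly when $-p'\Phi\le q$. Thus $\gamma(\xi)=\max_{p\in\mathcal P}p'\xi$.

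Put $\varepsilon^2=|x_0|$. By compactness, it suffices to consider sequences $x_0\to0$ along which $\Pi_u\bar x_0/\varepsilon^2$ tends to some $\xi$. Then also $e_0/\varepsilon^2\to\xi$.

By (16), only trajectories with $J=O(\varepsilon^2)$ matter. For these, Lemma 7 with $\omega=1$ gives
$$J/\varepsilon^2=\sum_iq(y^i)+O(\varepsilon)\ge v\gamma(\xi)-o(1),$$
where we used the family $y^i/\sqrt v$ in the definition of $\gamma$.

Conversely, take a nearly optimal family for $\gamma(\xi)$. Rescaling its members is a linear program with $r$ equality constraints, so at most $r$ members are needed. Since $v\ge r+1$, there are $r$ vectors $(t_{ij})_{i=1}^v$ of squared length $v$, orthogonal to each other and to $(1,\dots,1)$. The loops $y^i=\sum_jt_{ij}y_{(j)}$ are balanced, with
$$\Psi(\mathbf y)=-\xi,\qquad\sum_iq(y^i)=v\sum_jq(y_{(j)}).$$

After their support, append $\eta$ times an $r$-dimensional affine family on which $\Psi=\Theta(a)$ has a regular zero. Then (13) reads $E(a)=\eta^2\Theta(a)+o(1)$. Lemmas 3 and 6 give an admissible trajectory with
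$$J/\varepsilon^2=v\sum_jq(y_{(j)})+O(\eta^2)+o(1).$$
Let $\varepsilon\to0$, then $\eta\to0$, and then let the family approach the infimum. ∎

The map $\Phi$ can often be found without computing $\kappa$. Let $\chi(z)=\Pi_u(g(z)-\bar Ax-Bw)$. For loops near the origin,
$$-\Lambda w=\sum_kA_u^{-k-1}\psi(z_k)=\sum_kA_u^{-k-1}\chi(z_k).\tag{18}$$
Every linear loop $y$ supported in $[0,\infty)$ gives true loops $\varepsilon y+O(\varepsilon^2)$, by closing up with $\kappa$. Hence $\Phi$ can be read off from the leading terms of the last sum. At second order this gives a frequency test, similar to the $\pi$-test of periodic control [15].

**Corollary 2.** Let Assumptions 1 and 2 hold. Let $(\lambda,p)$ be a positive mode of $A_u$, let $H$ be the Hessian of $p'\chi$ at $0$, and put
$$\mathcal E=\{(x,w)\in\mathbb C^{n+m}:\ \bar Ax+Bw=\zeta x\text{ for some }|\zeta|^2=\lambda\}.$$

1) If $V_3=\{0\}$, then $p'\Phi$ takes both signs if and only if $z^*Hz$ takes both signs on $\mathcal E$.

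2) If $z^*Hz>0$ on $\mathcal E\setminus\{0\}$, then no population with positive weights is asymptotically stabilizable.

*Proof.* For a finite sequence put $\hat z(\zeta)=\sum_k\zeta^{-k}z_k$. By Parseval's identity, $\sum_k\lambda^{-k}z_k'Hz_k$ is the mean of $\hat z^*H\hat z$ over $|\zeta|^2=\lambda$.

In case 1), (18) gives $p'\Phi(y)=\frac12\sum_k\lambda^{-k-1}y_k'Hy_k$. Since $\hat y(\zeta)\in\mathcal E$, every sign taken by $p'\Phi$ occurs on $\mathcal E$. Conversely, for $z\in\mathcal E$, close up the solution $\zeta^kz$, $0\le k<T$, at both ends. Its real and imaginary parts are linear loops whose values of $2\lambda p'\Phi$ add up to $Tz^*Hz+O(1)$.

In case 2), compactness gives
$$z^*Hz+C|\bar Ax+Bw-\zeta x|^2\ge c|z|^2$$
for all $z$ and all $|\zeta|^2=\lambda$. Along a loop, $x_{k+1}-\bar Ax_k-Bw_k=O(|z_k|^2)$. Hence all loops in a small region satisfy $\sum_k\lambda^{-k}z_k'Hz_k\ge\frac c2\sum_k\lambda^{-k}|z_k|^2$, whatever their length. In a possibly smaller region, (18) gives $p'\Lambda w\le0$, and Theorem 1 applies. ∎

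## IV. Numerical Examples

All weights in this section equal $1/v$.

**Example 1 (three is the smallest number).** Consider the discretized inverted pendulum
$$\theta_{k+1}=\theta_k+\tau\nu_k,\qquad\nu_{k+1}=\nu_k+\tau(\sin\theta_k+u_k),$$
with $0<\tau<1$ and $\bar F=0$. The unstable coordinate is $\theta+\nu$, with $\lambda=1+\tau$ and $\chi=\tau(\sin\theta-\theta)$. Any finite sequence of angles occurs in a linear loop, so (18) gives $V_\infty=\{0\}$ and $D=3$. Since $f$ is odd, every population with $v\ge3$ is asymptotically stabilizable. Its worst-case cost has order $\delta^{2/3}$.

For $v=2$,
$$\bar\nu_{k+1}=\bar\nu_k+\tau\sin\bar\theta_k\cos\frac{\theta_k^1-\theta_k^2}{2}.$$
If $\bar\theta_0,\bar\nu_0>0$, both averages increase as long as $|\theta^i_k|<\pi/2$. So two pendulums are not asymptotically stabilizable.

**Example 2 (Theorem 1 has no universal population size).** Let $u=(a,b,c)$, $\bar F=0$, $K\ge1$ and
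$$f(x,u)=2x+c+(a-b^2)^2-b^4/K.$$
In every region, the defects of one-step loops fill a neighborhood of zero. Hence large populations are stabilizable there. On the other hand, $\bar a=0$ gives
$$\overline{(a-b^2)^2}\ge\big(\overline{b^2}\big)^2\ge\overline{b^4}/v.$$
For $v\le K$ we get $\bar x_{k+1}\ge2\bar x_k$, so stabilization is impossible.

If $b^4/K$ is replaced by $b^6$, the test of Theorem 1 still holds in every region. However, $\bar x_{k+1}\ge2\bar x_k$ whenever all $(b^i_k)^2\le1/v$, so no fixed population is asymptotically stabilizable. Thus Problems 1 and 2 can have different answers.

**Example 3 (optimal cost).** Add a quadratic term to the scalar subsystem of [1], so that $f=2x+u+x^2$. Take $Q=R=1$, $v=5$ and $\bar F=-4$. Then $\bar A=-2$, and the linearized problem has no solution.

Here $D=2$ and $\Phi(y)=\sum_k(-2)^{-k-1}x_k^2$. The form $q+p\Phi$ has a tridiagonal matrix with diagonal entries $6+p(-2)^{-k-1}$, $k\ge1$, and off-diagonal entries $-2$. Evaluating its continued fraction numerically gives $\mathcal P\approx[-21.9,\,41.9]$. By (17), the leading term of the optimal cost is approximately
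$$5\max\{41.9\,\bar x_0,\ -21.9\,\bar x_0\}.$$
Unlike the cost in [1], it is of first order in the initial average and depends on its sign.

## V. Conclusions

For $C^1$ subsystems with a controllable linearization and positive weights, the loops of one subsystem decide whether a large constrained population can be locally stabilized in a given region. For at least three analytic subsystems, an unstable linear factor is the only obstruction to steering an open set of states to the origin. In the cases of Corollary 1, it is also the only obstruction to asymptotic stabilization.

For a fixed population with positive weights, (S) is necessary and sufficient for the rate (15). When (S) fails and Corollary 2 does not apply, we have not characterized asymptotic stabilizability with a weaker bound. Example 2 shows that terms of higher order then matter. That case, global stabilization and persistent disturbances remain open.
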